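# A Short Proof of Stearns's Theorem on Memory-Bounded Game-Playing Devices

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Machines with limited memory are a standard model of players in a repeated game. When memory is measured in states, outplaying all small machines takes an exponentially larger machine [B-P], [Ma]. Stearns [St] measured memory in tape squares and showed that a linear increase is enough. For each finite game there is one deterministic machine with the following property. Given a deterministic opposing machine and $\epsilon>0$, it needs only $Ab+B$ squares to make the best response, in all but a long-run fraction $\epsilon$ of the rounds, against every initialization of that machine on at most $b$ squares. For a fixed game, $A$ depends only on $\epsilon$ and the size of the opponent's tape alphabet.

This paper gives a simpler proof of that theorem. The proof also shows that the winning machine can start from a blank tape. It is told nothing about the opponent, $b$ or $\epsilon$, and its tape only has to be long enough.

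**Definition 1.1.** A **game** has finite nonempty move sets $X$ for player I and $Y$ for player II, and a payoff $\pi:X\times Y\to\mathbb R$ to player I. For each $y$ in $Y$, fix a **best response** $r(y)$, that is, an $x$ maximizing $\pi(x,y)$. A round $(x,y)$ is a **mistake** if $x\ne r(y)$. A **history** is a finite sequence of rounds. ■

The game is fixed throughout, and all constants may depend on it.

The only earlier proof we know is that of [St]. It bounds the number of configurations of the opposing machine by $2^D$ and cuts the play into segments of $\lceil D/\epsilon\rceil$ rounds. Within a segment, player I follows a vote among the configurations consistent with what he has seen. His tape is prepared with a description of the opponent and with zones whose sizes are calculated from that machine, $b$ and $\epsilon$. Six uses of memory are then bounded, the dependence of the constants is traced through each, and the accounting is revisited for binary machines.

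We keep Stearns's vote, his segments and his use of a counter to stop runaway simulations. What we remove is every dependence of the construction on the opponent, and with it the prepared tape and the accounting. The voters are *all strings of $n$ bits*, and a segment lasts $n$ rounds. Everything player I stores then has $O(n)$ bits, whatever the opponent may be. The opponent enters the analysis through one observation: if it has a description of $K\le n$ bits, then a fraction $2^{-K}$ of the voters begin with that description and are never wrong.

For example, let the game be matching pennies, with $K=10^4$ and $n=10^6$. A segment opens with at most $2^{1000000}$ voters, of which $2^{990000}$ cannot be eliminated. Each mistake eliminates at least half of those remaining. So player I matches at least 99% of the pennies.

The vote is known in learning theory as the halving algorithm [BF], [Li]. Weighting a program by the number of its extensions is Solomonoff's idea [So]; see [Hu1] for the resulting error bounds and [Hu2] for interactive and resource-bounded versions. Our contribution is to use this weighting in place of the opponent-specific construction in [St]. Related work bounds payoffs by the number of available strategies [NO] and studies the space needed for exact best responses [CTW]. There is also a folklore argument which tries the opponent's initial states one at a time [Ma, Theorem 1]. It does not give the present theorem, since the transition table it builds has size exponential in $b$.

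Section 2 recalls the model, and Sections 3 to 5 contain the whole proof. Section 6, which the proof does not use, reduces the growth of $A$ from order $1/\epsilon$ to order $\log(1/\epsilon)$.

## 2 The Computer Model

We use the linear-bounded automata (LBAs) of [St]. The definitions are given for player II, and those for player I are obtained by exchanging $X$ and $Y$.

**Definition 2.1.** An **LBA for player II** has a finite state set $S$, a finite tape alphabet $\Gamma$ containing a left and a right endmarker, and maps
$$\alpha:S\to Y\cup\{\mathrm{CONTINUE}\},\qquad \tau:X\times S\times\Gamma\to S\times\Gamma\times\{\text{left},\text{right},\text{stay}\}.$$
From the other player's last move, the state and the scanned symbol, $\tau$ gives the new state, the symbol to write and the motion of the head. Endmarkers are never erased, written elsewhere or passed. The LBA is **binary** if its other symbols are 0 and 1. ■

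**Definition 2.2.** An **initialization with $b$ squares** consists of a state $s$ with $\alpha(s)\in Y$, a tape with $b$ symbols between its endmarkers, and a head position. ■

In a round, the machine plays $\alpha(s)$ and learns the simultaneous move $x$ of the other player. It then makes one or more transitions with input $x$, stopping at the first state whose action is a move. At that point it is again in an initialization with $b$ squares. If it never reaches such a state, it never moves again.

**Definition 2.3.** An initialization **matches** the history $(x_1,y_1)\dots(x_k,y_k)$ if it plays $y_1,\dots,y_k$ when given the inputs $x_1,\dots,x_{k-1}$. Every initialization matches the empty history. ■

Matching does not depend on the last move $x_k$, because moves are simultaneous.

## 3 A Universal Test

To write down an initialized LBA for player II, give its states binary names of one common length, and its tape symbols binary names of length $\gamma=\lceil\log_2|\Gamma|\rceil$. Then list, with punctuation between the fields:

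- the tape symbols, endmarkers first, and the tables of $\alpha$ and $\tau$;
- the current state;
- the tape, each name preceded by a flag saying whether the head is there;
- a terminator #, used nowhere else.

This text uses an alphabet that depends only on the game. Replace each letter by a fixed-length block of bits, and call the result the **description** of the initialization. Because of the terminator, a string begins with at most one description.

Each tape square contributes $\gamma+1$ letters, and the length of the rest is determined by the machine. So an initialization with at most $b$ squares has a description of at most
$$a(b+M)\ \text{bits},\tag{1}$$
where the positive integer $a$ depends only on $|\Gamma|$, and the positive integer $M$ only on the machine. The length of the description does not change during play.

**Definition 3.1.** A bit string **agrees** with a history $h$ if it begins with the description of an initialization that matches $h$. ■

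**Lemma 3.2.** There is a Turing machine which, given an $n$-bit string $u$ and a history $h$ of at most $n$ rounds, decides whether $u$ agrees with $h$. It always halts and uses space $O(n)$.

**Proof.** First check that $u$ begins with a description. That is, check that the names and fields are well formed, that each table has exactly one entry for each argument, that the endmarker rules hold, that exactly one flag is set, and that the action of the current state is a move. This takes only comparisons of fields, using a fixed number of pointers.

Now let $h=(x_1,y_1)\dots(x_k,y_k)$ and work on a copy of the description. For $i=1,\dots,k$, reject unless the action of the current state is $y_i$. If $i<k$, then carry out transitions with input $x_i$ until the next move is ready. Accept if all $k$ checks succeed.

A transition is carried out by finding its table entry, overwriting two names and moving the flag. Thus the copy keeps its length, and its next value is determined by its present value and $x_i$. If a round takes more than $2^n$ transitions, the copy has repeated a value and the described machine will never move again. We detect this with an $(n+1)$-bit counter and reject. ■

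## 4 Procedure for Winning

The procedure has a single parameter $n\ge1$. For a history $h$, let $w(h)$ be the number of $n$-bit strings that agree with $h$. The number that agree with $h$ followed by a round $(x,y)$ does not depend on $x$, so we write it as $w(hy)$. A string counted in $w(hy)$ is also counted in $w(h)$, and it is counted for only one $y$. Hence
$$\sum_{y\in Y}w(hy)\le w(h).\tag{2}$$

Player I plays in **segments** of $n$ rounds, remembering only the history $h$ of the current segment. His rule is:

> Play $r(z)$, where $z$ is the first move in $Y$ that maximizes $w(hz)$.

**Lemma 4.1.** If player II is an LBA which starts a segment in an initialization whose description has at most $K$ bits, then the segment contains at most $K$ mistakes.

**Proof.** A segment has only $n$ rounds, so assume $K\le n$. At the start, $w(h)\le2^n$. Every string that begins with the opponent's description agrees with every initial part of the segment, so $w(h)\ge2^{n-K}$ throughout.

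By (2), no round increases $w(h)$. In a mistake, the opponent's move $y$ differs from $z$, and so
$$2w(hy)\le w(hy)+w(hz)\le w(h).$$
If there are $m$ mistakes, it follows that $2^{n-K}\le2^{n-m}$. Thus $m\le K$. ■

To find $z$, take each $y$ in turn, run through the $n$-bit strings, and count those accepted by the test of Lemma 3.2, keeping the best count so far. This always terminates. The history, the current string, the two counts and the workspace of the test each take $O(n)$ bits, with constants depending only on the game.

## 5 Main Result

**Definition 5.1.** An initialization for player I **defeats** an initialization for player II **within** $\epsilon$ if, provided their play continues forever, the limiting frequency of mistakes is at most $\epsilon$. ■

This is the definition of [St]. The limit exists because the two machines have finitely many joint configurations, which makes an infinite play eventually periodic. Our machine is never the one that stops the play.

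**Theorem 5.2.** For every game there are a binary LBA $\mathcal A_I$ for player I and a positive integer $c$ with the following property. Let $L\ge c$, and start $\mathcal A_I$ in a fixed state at the left end of a tape of $L$ zeros. Then it always produces its next move. Moreover, for every $K$, it defeats within $K/\lfloor L/c\rfloor$ every initialization of every LBA for player II whose description has at most $K$ bits.

**Proof.** The procedure of Section 4 is one fixed Turing machine program using space $O(n)$. We apply the usual tape reductions [HU]. Lay its tapes side by side as tracks and pack a fixed number of squares into each symbol, so that it runs on $n$ symbols of a fixed alphabet. Write each symbol as a block of $c$ bits, with zeros for the blank.

The LBA $\mathcal A_I$ runs this program, taking for $n$ the number $\lfloor L/c\rfloor$ of complete blocks between its endmarkers. To play $x$, it enters a state with action $x$. That state remembers $x$ and the next transition reads the opponent's move, so the round can be recorded. The very first move is arbitrary and is not recorded, and the segments begin with round 2.

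The opponent's description has the same length at the start of every segment. By Lemma 4.1, each segment of $n$ rounds therefore contains at most $K$ mistakes. ■

Stearns's theorem follows by choosing the length of the tape.

**Corollary 5.3.** Fix a game and its machine $\mathcal A_I$. For every LBA $\mathcal A_{II}$ for player II and every $\epsilon>0$, there are integers $E$ and $M$ such that, for all $b$, the blank initialization of $\mathcal A_I$ with $E(b+M)$ or more squares defeats within $\epsilon$ every initialization of $\mathcal A_{II}$ with at most $b$ squares. Here $E$ depends only on $\epsilon$ and the size of the tape alphabet of $\mathcal A_{II}$, and $M$ depends only on $\mathcal A_{II}$.

**Proof.** Take $K=a(b+M)$ from (1) and let $E=ca\lceil1/\epsilon\rceil$. If $L\ge E(b+M)$, then $\lfloor L/c\rfloor\ge K/\epsilon$. ■

With $A=E$ and $B=EM$, this is Theorem 6.2 of [St]. For binary opponents $E$ depends only on $\epsilon$, and $\mathcal A_I$ is already binary, so it is also Theorem 6.3 of [St]. If endmarkers are to be counted as squares, replace $M$ by $M+2$.

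The introduction of [St] announces a form in which $B$ does not depend on $\epsilon$. This follows as well, since $E(b+M)\le(E+E^2)b+M^2$ for $b\ge1$.

## 6 A Shorter Record

The proof of Stearns's theorem is now complete. As a supplement, we show that player I can save memory by recording his mistakes and merely counting the other rounds. Learning only from mistakes is a familiar device [Li]. It applies here because, in any other round, player I's move can be recovered from the opponent's.

**Theorem 6.1.** For a different binary LBA and constant $c$, Theorem 5.2 holds with the bound $4\cdot2^{-n/(K+1)}$ in place of $K/n$, where $n=\lfloor L/c\rfloor$. For this LBA and $\epsilon\le1$, Corollary 5.3 holds with $E=ca\lceil\log_2(4/\epsilon)\rceil$ and with $M+1$ in place of $M$.

**Proof.** Record each round that is not a mistake as a star. Say that an initialization matches a record if it matches a history obtained by replacing each star with some round of the form $(r(y),y)$. The initialization determines these replacements one after another, so they are unique. Define $w(h)$ and $w(hy)$ for records $h$ as before, and use the same rule of play.

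Inequality (2) still holds, appending a star cannot increase $w$, and the true opponent still matches. So the proof of Lemma 4.1 allows at most $K$ mistakes in a segment of any length, provided $K\le n$. For $K>n$ the claimed bound exceeds 1.

Store a record with $m$ mistakes as $k_0p_1k_1\dots p_mk_m$. Here each mistake $p_i$ is one letter, and $k_i\ge0$ is the length of a run of stars, written in binary. End the segment as soon as this text has more than $n$ letters. A round adds at most two letters, so the record takes space $O(n)$ and segments have bounded length. The test of Lemma 3.2 also still takes space $O(n)$: it counts through each run, giving the simulated machine the input $r(y)$ whenever that machine plays $y$. The LBA is then built as in Theorem 5.2.

At the end of a segment of $t$ rounds,
$$n<2(m+1)+\sum_{i=0}^m\log_2(k_i+1),\qquad t+1=\sum_{i=0}^m(k_i+1).$$
The inequality of arithmetic and geometric means now gives
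$$\frac mt\le\frac{m+1}{t+1}\le4\cdot2^{-n/(m+1)}\le4\cdot2^{-n/(K+1)}.$$
This is at most $\epsilon$ once $n\ge(K+1)\log_2(4/\epsilon)$, and by (1) we may take $K+1\le a(b+M+1)$. ■

## 7 Conclusions

Stearns's vote does not have to be fitted to the opponent. Taken over all strings of one length, it gives a single machine which plays from a blank tape, and the linear memory bound reduces to the inequality $n\ge K/\epsilon$.

Two limitations of the original result remain. The machine takes time exponential in its memory to choose a move. Also, because it forgets at the end of each segment, it may make infinitely many mistakes. We do not know whether linear memory suffices for a deterministic machine to make only finitely many.

## References

- [BF] J. M. Barzdin and R. V. Freivalds, On the prediction of general recursive functions, *Soviet Mathematics Doklady* 13, pp. 1224–1228, 1972.
- [B-P] E. Ben-Porath, Repeated games with finite automata, *Journal of Economic Theory* 59, pp. 17–32, 1993.
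- [CTW] L. Chen, P. Tang and R. Wang, Bounded rationality of restricted Turing machines, *Proceedings of the AAAI Conference on Artificial Intelligence* 31, 2017.
- [HU] J. E. Hopcroft and J. D. Ullman, *Introduction to Automata Theory, Languages, and Computation*, Addison-Wesley, 1979.
- [Hu1] M. Hutter, New error bounds for Solomonoff prediction, *Journal of Computer and System Sciences* 62, pp. 653–667, 2001.
- [Hu2] M. Hutter, A theory of universal artificial intelligence based on algorithmic complexity, arXiv:cs/0004001, 2000.
- [Li] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, *Machine Learning* 2, pp. 285–318, 1988.
- [Ma] V. Makarov, Playing odds and evens with finite automata, arXiv:2005.04486, 2020.
- [NO] A. Neyman and D. Okada, Growth of strategy sets, entropy, and nonstationary bounded recall, *Games and Economic Behavior* 66, pp. 404–425, 2009.
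- [So] R. J. Solomonoff, A formal theory of inductive inference, Parts I and II, *Information and Control* 7, pp. 1–22 and 224–254, 1964.
- [St] R. E. Stearns, Memory-bounded game-playing computing devices, Department of Computer Science, University at Albany, 1989.
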